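# A Short Proof of the Sure Screening Property in Ultrahigh Dimensional Cox's Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yang, Yu, Li and Buu (2016) screen covariates in the Cox model by maximizing the partial likelihood under a sparsity constraint. Their main theorem states that the selected model contains all active predictors with probability tending to one. We give a short, self-contained proof that uses no score function, martingale theory or concentration inequality. If an active predictor is missed, concavity forces the partial likelihood ratio to be very large at some point of a fixed finite grid. Since this ratio has mean one, Markov's inequality makes that event unlikely. We assume noninformative censoring, bounded covariates, and the original three conditions on signal strength and model size, dimension, and local curvature. The remaining regularity conditions of the original theorem are not needed.

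*Key words and phrases:* Cox's model, feature screening, likelihood ratio, partial likelihood, sure screening property.

## 1. Introduction

When a survival study records far more covariates than subjects, the analysis usually starts by discarding most of them. Fan and Lv (2008) formulated the basic requirement for such a step, the sure screening property: with probability tending to one, no active predictor is discarded. For the Cox model (Cox, 1972), Fan, Feng and Wu (2010) and Zhao and Li (2012) ranked the covariates one at a time. A marginal ranking can overlook a predictor that matters only jointly with others. Xu and Chen (2014) addressed this in generalized linear models with a sparsity-restricted maximum likelihood estimator. Yang, Yu, Li and Buu (2016) developed the corresponding sure joint screening (SJS) procedure for the Cox model and established its sure screening property in their Theorem 2. Later work includes a two-step estimator built on that theorem (Kawaguchi et al., 2017), a varying-coefficient version (Yang et al., 2019) and a new algorithm (Chen, Liu and Xu, 2021).

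The difficulty is that the log partial likelihood is not a sum of independent terms. Yang et al. (2016) write the score as a stochastic integral, sample it at the failure times, and apply the martingale inequality of Azuma (1967). A Taylor expansion and a union bound over underfitted models complete their argument. The shortest route we know from published results combines the same expansion with the bound on the score in Lemma 3.3 of Huang et al. (2013). That route moves the probabilistic work into the cited lemma, which is itself an exponential inequality for counting process martingales.

In this paper we work with values of the partial likelihood and never bound its gradient. The contribution is twofold.

(a) We prove Theorem 2 of Yang et al. (2016) from first principles. The probabilistic tools are Fubini's theorem and Markov's inequality.

(b) We keep their Conditions (C1)–(C3) on signal strength and model size, dimension, and curvature. Of their seven further conditions (D1)–(D7), we use only the bound on the covariates in (D6).

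The ingredients have earlier sources. The mean-one property of the partial likelihood ratio comes from the construction of Cox (1975); see Slud (1992) for the continuous-time theory. It underlies the anytime-valid logrank test of ter Schure et al. (2020). We include a direct proof of it. Applying Markov's inequality to likelihood ratios over a discretized parameter set is classical in density estimation (Barron and Cover, 1991; Wong and Shen, 1995). Localization by concavity is also standard (Hjort and Pollard, 1993) and is used by Yang et al. (2016). What we add is the combination of these ideas, which makes a tail bound for the score unnecessary.

Section 2 describes the procedure and states the theorem. Section 3 discusses its scope. The complete proof is in the Appendix.

## 2. Joint feature screening for Cox's model

Given a covariate vector $\mathbf x\in\mathbb R^p$, let the survival time $T$ have hazard

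$$h(t|\mathbf x)=h_0(t)\exp(\mathbf x^T\boldsymbol\beta^*), \tag{2.1}$$

and let the censoring time $C$ be conditionally independent of $T$. If follow-up ends at a fixed time, we count this as censoring. We observe $\mathbf x$, the finite time $Z=\min\{T,C\}$ and $\delta=I(T\le C)$ for $n$ independent subjects drawn from this model.

Let $R(t)=\{k:Z_k\ge t\}$ be the risk set at time $t$. The log partial likelihood is

$$\ell_p(\boldsymbol\beta)=\sum_{i:\,\delta_i=1}\log\pi_i(\boldsymbol\beta,T_i),\qquad\text{where}\quad \pi_i(\boldsymbol\beta,t)=\frac{\exp(\mathbf x_i^T\boldsymbol\beta)}{\sum_{k\in R(t)}\exp(\mathbf x_k^T\boldsymbol\beta)},\quad i\in R(t). \tag{2.2}$$

Each summand is a linear function minus a log-sum-exp function, so $\ell_p$ is concave.

### 2.1 The screening procedure

Write $\|\boldsymbol\beta\|_0$ for the number of nonzero coordinates of $\boldsymbol\beta$. For a given model size $m$, the SJS procedure retains the support $\widehat s$ of

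$$\widehat{\boldsymbol\beta}_m=\arg\max_{\boldsymbol\beta}\ \ell_p(\boldsymbol\beta)\quad\text{subject to}\quad\|\boldsymbol\beta\|_0\le m. \tag{2.3}$$

Its target is the active set $s^*=\{j:\beta_j^*\ne0\}$, whose size we denote by $q$.

### 2.2 Sure screening property

The quantities $p$, $q$, $m$ and $\boldsymbol\beta^*$ may vary with $n$. For $s\subset\{1,\ldots,p\}$, let $\ell_p''(\boldsymbol\beta_s)$ be the Hessian of the log partial likelihood of the submodel $s$. We use the following conditions.

(C1) For some constants $w_1,w_2>0$ and $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2<1/2$,
$$\min_{j\in s^*}|\beta_j^*|\ge w_1n^{-\tau_1}\quad\text{and}\quad q<m\le w_2n^{\tau_2}.$$

(C2) $\log p=O(n^\kappa)$, where $0\le\kappa<1-2(\tau_1+\tau_2)$.

(C3) For some constants $c_1,r_0>0$, we have $\lambda_{\min}[-n^{-1}\ell_p''(\boldsymbol\beta_s)]\ge c_1$ whenever $s\supset s^*$, $|s|\le2m$ and $\|\boldsymbol\beta_s-\boldsymbol\beta_s^*\|_2\le r_0$.

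(C4) For some constant $C_1>0$, $\max_{i,j}|x_{ij}|\le C_1$.

Conditions (C1)–(C3) are those of Yang et al. (2016), with their radius $\delta_1$ renamed $r_0$. Condition (C4) is the first half of their (D6). The inequalities in (C3) and (C4) involve the data. We write $\mathcal E$ for the event on which they hold and require only that $Pr(\mathcal E)\to1$. This covers the case in which they hold almost surely for large $n$.

**Theorem 1.** *Assume the model above and Conditions (C1)–(C4), and put $r=\min\{r_0,w_1n^{-\tau_1}\}$. Outside an event of probability at most*

$$Pr(\mathcal E^c)+\{p(1+nC_1r)\}^{2m}\exp(4m-c_1nr^2/8), \tag{2.4}$$

*the maximum in (2.3) is attained and the support of every maximizer contains $s^*$. The bound (2.4) tends to zero, so that*

$$Pr(s^*\subset\widehat s)\to1\quad\text{as}\quad n\to\infty.$$

The hypotheses are a subset of those of Theorem 2 of Yang et al. (2016), so Theorem 1 contains that result. Its proof rests on the following identity, which needs none of (C1)–(C4).

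**Lemma 1.** *In the model above, every nonrandom $\boldsymbol\beta\in\mathbb R^p$ satisfies*

$$E\exp\{\ell_p(\boldsymbol\beta)-\ell_p(\boldsymbol\beta^*)\}=1.$$

## 3. Discussions

The covariate bound serves only to set the mesh of a grid. The proof of (2.4) remains valid when $C_1$ depends on $n$, and $C_1$ enters the exponent only through a logarithm. As a result, (C4) can be replaced by the moment condition $\max_jE|x_{1j}|\le K$ for a constant $K>0$. Indeed, with $C_1=Kn^2p$, Markov's inequality gives $Pr(\max_{i,j}|x_{ij}|>C_1)\le1/n$. Since $\log C_1=O(\log p+\log n)$, the bound (2.4) still tends to zero under (C1)–(C3). In particular, normal covariates such as those simulated by Yang et al. (2016) are allowed, provided (C3) holds.

The proof applies to any $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_0\le m$ and $\ell_p(\boldsymbol\beta)\ge\ell_p(\boldsymbol\beta^*)$, whether or not it solves (2.3). This is in the spirit of the "better fitting, better screening" rule of Xiong (2014) for linear models. We do not prove that any particular algorithm finds such a point. As in the original theorem, the curvature condition (C3) is an assumption.

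## Appendix

**Proof of Lemma 1.** Condition throughout on all covariates and censoring times. Then $T_1,\ldots,T_n$ are independent, and $T_i$ has density $h_i(t)Pr(T_i\ge t)$, where $h_i(t)=h(t|\mathbf x_i)$. In particular, almost surely no two failures are tied. For $i\in R(t)$ put $\rho_i(t)=\pi_i(\boldsymbol\beta,t)/\pi_i(\boldsymbol\beta^*,t)$, and define

$$L(t)=\prod_{k:\,\delta_k=1,\ T_k<t}\rho_k(T_k),\qquad J_i(t)=\begin{cases}L(t)\{\rho_i(t)-1\},& i\in R(t),\\ 0,& i\notin R(t).\end{cases}$$

Thus $L(\infty)$ is the ratio in the lemma, and $J_i(t)$ is the jump that $L$ would make if subject $i$ failed at $t$. For given covariates, the $J_i$ are bounded by a constant. Since $i\in R(T_i)$ exactly when $\delta_i=1$, adding up the jumps gives

$$L(\infty)-1=\sum_{i=1}^nJ_i(T_i). \tag{A.1}$$

Next we show that

$$EJ_i(T_i)=E\int_0^\infty J_i(t)h_i(t)\,dt. \tag{A.2}$$

Hold $T_k$ fixed for all $k\ne i$. If $T_i<t$, then $J_i(t)=0$. If $T_i\ge t$, then neither the failures before $t$ nor the risk sets up to and including $t$ depend on the value of $T_i$. Hence $J_i(t)=a(t)I(T_i\ge t)$ for a bounded step function $a$ that does not depend on $T_i$, and $J_i(T_i)=a(T_i)$. Averaging over $T_i$ turns both $J_i(T_i)$ and $\int_0^\infty J_i(t)h_i(t)\,dt$ into $\int_0^\infty a(t)h_i(t)Pr(T_i\ge t)\,dt$. This proves (A.2).

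Finally, (2.1) gives $h_i(t)=\pi_i(\boldsymbol\beta^*,t)\sum_{k\in R(t)}h_k(t)$ for $i\in R(t)$. Therefore

$$\sum_{i=1}^nJ_i(t)h_i(t)=L(t)\Big\{\sum_{k\in R(t)}h_k(t)\Big\}\sum_{i\in R(t)}\{\pi_i(\boldsymbol\beta,t)-\pi_i(\boldsymbol\beta^*,t)\}=0,$$

because both sets of weights sum to one on a nonempty risk set. By (A.1) and (A.2), $L(\infty)$ has conditional mean one, and hence mean one. $\square$

**Proof of Theorem 1.** Write $f(\mathbf v)=\ell_p(\boldsymbol\beta^*+\mathbf v)-\ell_p(\boldsymbol\beta^*)$ and

$$B=\{\boldsymbol\beta:\ \|\boldsymbol\beta\|_0\le m,\ \ell_p(\boldsymbol\beta)\ge\ell_p(\boldsymbol\beta^*)\}.$$

The set $B$ is closed and contains $\boldsymbol\beta^*$. If $\|\boldsymbol\beta-\boldsymbol\beta^*\|_2<r$ for all $\boldsymbol\beta\in B$, then $B$ is compact and the maximum in (2.3) is attained. Every maximizer then lies in $B$ and has $|\beta_j|>|\beta_j^*|-r\ge0$ for all $j\in s^*$.

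It therefore suffices to bound the probability that $\mathcal E$ occurs and some $\boldsymbol\beta\in B$ has $d=\|\boldsymbol\beta-\boldsymbol\beta^*\|_2\ge r$. Suppose this happens, and let $\mathbf u=(\boldsymbol\beta-\boldsymbol\beta^*)/d$. This unit vector is supported on $s=s^*\cup\{j:\beta_j\ne0\}$, and $|s|\le2m$.

*Step 1: the likelihood ratio is large at a midpoint.* The function $g(t)=f(t\mathbf u)$ is concave with $g(0)=0$ and $g(d)\ge0$, so $g(r)\ge0$. By (C3), $g''\le-c_1n$ on $[0,r]$. Thus $g(t)-c_1nt(r-t)/2$ is concave on $[0,r]$ and nonnegative at both ends. At $t=r/2$ this gives

$$f(r\mathbf u/2)\ge c_1nr^2/8.$$

*Step 2: it is still large after rounding.* Let $G$ be the set of vectors with at most $2m$ nonzero coordinates, each an integer multiple of $1/(nC_1)$ in $[-r/2,r/2]$. This set is nonrandom. Listing $2m$ positions and their values, with zeros allowed, shows that $|G|\le\{p(1+nC_1r)\}^{2m}$.

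Round each coordinate of $r\mathbf u/2$ toward zero to obtain $\mathbf v\in G$. By (C4), rounding changes each linear predictor by at most $2m/n$. It therefore changes each of the at most $n$ summands in (2.2) by at most $4m/n$. Hence

$$\max_{\mathbf v\in G}f(\mathbf v)\ge c_1nr^2/8-4m. \tag{A.3}$$

*Step 3: this is unlikely.* By Lemma 1, $\sum_{\mathbf v\in G}e^{f(\mathbf v)}$ has mean $|G|$. By Markov's inequality, the event (A.3) has probability at most $|G|\exp(4m-c_1nr^2/8)$. This proves the bound (2.4).

Under (C1) and (C2),

$$2m\log\{p(1+nC_1r)\}+4m=O(n^{\tau_2+\kappa}+n^{\tau_2}\log n),\qquad nr^2\ge\min\{r_0,w_1\}^2\,n^{1-2\tau_1}.$$

Since $\tau_2\le\tau_2+\kappa<1-2\tau_1$, the bound (2.4) tends to zero. $\square$
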